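# Quantum Local Differential Privacy: What a Group of Clients Can Leak

Claude

*Autonomous unpublished manuscript*

**Abstract.** In local differential privacy every client passes its data through its own mechanism. Classically, the privacy parameter of a group of clients is the sum of the parameters of its members. We ask what replaces this rule when the clients share entanglement and their quantum reports are measured jointly.

We show that the parameters of the different groups obey superadditivity and, up to arbitrarily small error, no other constraint. Moreover, every group that is assigned an infinite parameter can be made to reveal an arbitrarily long message almost perfectly. In particular, for every $n$ there are $n$ mechanisms such that any $n-1$ of them are jointly $\epsilon$-private on all entangled inputs, while all $n$ together offer essentially no privacy. The main tool is an uncertainty relation for the purities of noncommuting subsystems.

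## I. Introduction

Local differential privacy protects clients who do not trust the party collecting their data. Its practical value rests on composition: each mechanism can be checked separately, and a guarantee for any collection of reports follows.

Hirche, Rouzé and Stilck França [1] extended the notion to quantum channels. In their formulation, $\mathcal A$ is $\epsilon$-locally differentially private ($\epsilon$-LDP) if
$$\epsilon(\mathcal A):=\sup_{\rho,\sigma}D_{\max}(\mathcal A(\rho)\|\mathcal A(\sigma))\le\epsilon .$$
This definition ranges over all input states, whereas their composition theorem [1, Corollary III.3] concerns product states. That difference suggests a question. Give $n$ clients mechanisms $\mathcal A_1,\dots,\mathcal A_n$, and put $\mathcal A_T=\bigotimes_{i\in T}\mathcal A_i$ for a group $T\subseteq[n]$.

> Which set functions $T\mapsto\epsilon(\mathcal A_T)$ can occur? In particular, if every proper subgroup is private, does any guarantee follow for the whole group?

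Composition on product inputs has been developed further in [2], [3]. For entangled inputs, Guan [4] studied a distributed model, and Guan and Qin [5] showed that the available guarantees for qubit channels depend on the class of measurements. Bhalerao, Nuradha and Leditzky [6] proved a composition bound for arbitrary inputs and measurements when $\epsilon(\mathcal A_i)<\log\frac{d_i}{d_i-1}$, where $d_i$ is the input dimension.

The closest negative results come from additivity problems [7]–[9]. Wang [10] and Shou and Gorshkov [11] recently obtained channels with vanishing Holevo information and diverging two-use Holevo information. Zhen et al. [12] violated minimum output entropy additivity by almost one bit at all Rényi orders simultaneously. These results compare one use with two, and small Holevo information does not imply small $\epsilon(\mathcal A)$. We need to control worst-case likelihood ratios for all groups at once.

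The paper is organized as follows.

- In Section II we prove the uncertainty relation. It combines a random choice of symplectic forms, additive combinatorics and the sunflower lemma.
- In Section III we define the privacy function of a family of mechanisms and give its elementary properties.
- In Section IV we construct mechanisms whose privacy is lost only when all $n$ reports are present. The loss is total in one construction and has a prescribed size in the other.
- In Section V we show that the limits of privacy functions are exactly the superadditive functions. As a consequence, every monotone access structure occurs.

The use of conjugate channels on maximally entangled inputs follows Hayden and Winter [8]. Accumulating a small effect over many blocks controlled by free probability follows Collins and Youn [13]. Our first mechanism is a relative of the approximate randomizing maps of [14].

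**Notation.** All channels are finite dimensional and logarithms are natural. We write $\tau$ for the normalized trace and $\|\cdot\|$ for the operator norm of a matrix. For a linear map we put $\|\Lambda\|=\sup_{\|X\|_1\le1}\|\Lambda(X)\|$. Restricting this supremum to states loses at most a factor $2$. If $\mathcal A$ has output dimension $N$, then $\hat{\mathcal A}=N\mathcal A$, so that $\hat{\mathcal A}(\rho)$ is the output density with respect to $\tau$. The map $X\mapsto\operatorname{Tr}(X)I$ is denoted by $\mathcal E$, whatever its input and output spaces. The external results we use are stated in the Appendix.

## II. An uncertainty relation for purities

### A. Weyl operators

Let $p$ be an odd prime and $(U,\omega)$ a finite-dimensional symplectic space over $\mathbb F_p$. The Weyl operators $W_x$, $x\in U$, act irreducibly on a space $\mathcal H_U$ of dimension $|U|^{1/2}$. They satisfy $W_xW_y=e^{2\pi i\,2^{-1}\omega(x,y)/p}W_{x+y}$, with $2^{-1}$ taken in $\mathbb F_p$.

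A nondegenerate subspace $A$ gives a factorization $\mathcal H_U=\mathcal H_A\otimes\mathcal H_{A^\perp}$. With $\chi_\rho(x)=|\operatorname{Tr}\rho W_x|^2$, the purity of the marginal on $\mathcal H_A$ is
$$\pi_A(\rho)=|A|^{-1/2}\sum_{x\in A}\chi_\rho(x)\le1. \tag{II.1}$$
A *Lagrangian* of $A$ is an isotropic subspace of size $|A|^{1/2}$. By an *eigenprojection* of an isotropic subspace we mean a joint eigenprojection of its Weyl operators. For a Lagrangian of $A$, these have rank one on $\mathcal H_A$.

The next lemma is a qualitative form of the inverse theorem behind tolerant stabilizer testing [15], [16]. We include the argument for the version we need.

**Lemma II.1.** *For every $p$ and $\delta>0$ there is $c>0$ with the following property. If $A$ is nondegenerate and a unit vector $\xi$ satisfies $\sum_{x\in A}\chi_\xi(x)^2\ge\delta|A|^{1/2}$, then $\|\Pi\xi\|\ge c$ for some eigenprojection $\Pi$ of a Lagrangian of $A$.*

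*Proof.* Write $\chi=\chi_\xi$ and $N=|A|^{1/2}$, and let $c$ denote positive constants depending only on $p$ and $\delta$. The operators $v_x=W_x|\xi\rangle\langle\xi|W_x^*$ are Hilbert–Schmidt unit vectors with $\langle v_x,v_y\rangle=\chi(x-y)$. Thus $\chi$ is positive definite. In particular, its average over a subgroup is at least its average over any coset of that subgroup.

By (II.1), the set $X=\{x\in A:\chi(x)\ge\delta/2\}$ has size between $\delta N/2$ and $2N/\delta$. Also,
$$\mathbb E_{x,y\in X}\,\chi(x-y)=\|\mathbb E_{x\in X}v_x\|_2^2\ge\langle v_0,\mathbb E_{x\in X}v_x\rangle^2\ge\delta^2/4 .$$
Hence at least a fraction $\delta^2/8$ of the pairs have their difference in $\{x\in A:\chi(x)\ge\delta^2/8\}$, a set of size at most $8N/\delta^2$. By Cauchy–Schwarz, $X$ contains at least $c|X|^3$ additive quadruples. Lemma A.1 gives a subspace $H\subseteq A$ with $|H|\le N/c$ and $\sum_H\chi\ge cN$.

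Write $H=H_0\oplus H_1$, where $H_0$ is the radical and $H_1$ is nondegenerate. Let $L_0$ be maximal isotropic in $H$. Summing over cosets of $H_1$ and using (II.1),
$$cN\le\sum_H\chi\le|H_0||H_1|^{1/2}=|L_0|.$$
Moreover, $\mathbb E_{L_0}\chi\ge\mathbb E_H\chi\ge c$. Any Lagrangian $L$ of $A$ containing $L_0$ therefore has $\mathbb E_L\chi\ge c$. Finally, $\mathbb E_L\chi=\sum_\Pi\|\Pi\xi\|^4\le\max_\Pi\|\Pi\xi\|^2$, where $\Pi$ runs over the eigenprojections of $L$. ∎

### B. A ring of random forms

Fix $n\ge2$, $M\ge1$ and a prime $p>n4^{M+1}$. Let
$$V=\bigoplus_{a=1}^MV_a,\qquad V_a=\mathbb F_p^{2\nu},\qquad d=p^{2\nu}.$$
Place the clients on a ring, with indices modulo $n$. The edge from $i$ to $i+1$ carries an alternating form $\omega_i$ on $V$. Client $i$ holds the two edge ends $(V,-\omega_{i-1})\oplus(V,\omega_i)$, and $U$ is the orthogonal sum of the spaces of all clients.

A *block* is a pair $b=(i,a)$. Its subspace $U_b$ is the copy of $V_a\oplus V_a$ held by client $i$, so $|U_b|=d^2$. For a set $S$ of blocks put $U_S=\bigoplus_{b\in S}U_b$. Different blocks of one client are linearly independent, but they need not be orthogonal, so the corresponding subsystems need not commute.

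The *type* of $S$ lists the number of its blocks at each client. A type is *proper* if one of its entries is zero. A *sunflower* is a family of distinct sets whose pairwise intersections all equal the same set, called the core.

**Lemma II.2.** *Let $k=n^216^{n+2}$. For all large $\nu$ there are forms $\omega_1,\dots,\omega_n$ with the following properties.*

*(a) For every $i$ and all $I,I'\subseteq[M]$ of equal size, $\omega_i$ pairs $\bigoplus_{a\in I}V_a$ and $\bigoplus_{a\in I'}V_a$ nondegenerately.*

*(b) Let $S_1,\dots,S_k$ have the same proper type and form a sunflower with core $Y$. Let $L_j$ be a Lagrangian of $A_j=U_{S_j}\cap U_Y^\perp$ for each $j$. Then, for some $j\neq j'$, the pairing between $L_j$ and $L_{j'}$ has rank greater than $\nu/4$.*

*Proof.* Choose the forms independently and uniformly. A uniform square matrix over $\mathbb F_p$ is singular with probability at most $1/(p-1)$, and so is a uniform alternating matrix of even size. This handles $I=I'$. For $I\ne I'$, the Schur complement with respect to $I\cap I'$ is a uniform square matrix whenever it is defined. Thus (a) fails with probability at most $n4^M/(p-1)\le1/4$.

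The number of sunflowers does not depend on $\nu$. It therefore suffices to fix one and show that the probability that (a) holds and (b) fails tends to zero.

The petals $Z_j=S_j\setminus Y$ have a common nonzero type $(z_1,\dots,z_n)$. Projection onto $U_Y^\perp$ identifies $U_{Z_j}$ with $A_j$. Under this identification, the form on $\bigoplus_jU_{Z_j}$ is an orthogonal sum of Schur complements, one for each edge end.

Walk around the ring from a client maximizing $z_i$, and stop at the first $i$ with $z_{i+1}\le z_i/4$. Such an $i$ exists because the type is proper, and $z_i\ge4^{-n}\max_lz_l$. Put $m=\nu z_i$ and condition on all forms except $\omega_i$. Let $\beta$ and $\beta'$ be the Schur complements at the ends of this edge held by clients $i$ and $i+1$. Conditioned on the rows of $\omega_i$ indexed by the core at client $i$, the form $\beta$ is uniform.

We take a union bound over $\beta'$ and the subspaces $L_j$. The form $\beta'$ lives on a space of dimension at most $km/2$, so it has at most $p^{k^2m^2/8}$ possible values. Since $\dim U_{Z_j}\le4n4^nm$, there are at most $p^{16n^216^nkm^2}$ choices of $(L_j)_j$.

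The summand of $U_{Z_j}$ carrying $\beta$ has dimension $2m$. The projection of $L_j$ to it has dimension at least $m$, because the kernel is isotropic in the nondegenerate sum of the other summands. We therefore only count subspaces with this property.

Fix $\beta'$ and such subspaces. In each $L_j$ choose $m$ vectors with independent projections. Their pairings form $\binom k2$ independent uniform $m\times m$ matrices. Each has rank at most $m/4$ with probability at most $p^{-m^2/2}$. The failure probability is thus at most
$$p^{\,m^2\left(k^2/8+16n^216^nk-k(k-1)/4\right)}\le p^{-\nu^2}.\qquad∎$$

### C. The uncertainty relation

Fix these forms for each large $\nu$. By (a), every $U_S$ is nondegenerate, and we write $\pi_S=\pi_{U_S}$.

**Theorem II.3.** *There is a constant $C_n$, depending only on $n$, such that for every proper type with $w\ge1$ blocks in total,*
$$\limsup_{\nu\to\infty}\ \sup_\rho\sum_{S\text{ of this type}}\sqrt{\pi_S(\rho)}\ \le\ (C_n\log 2w)^w .$$

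The important feature is that the right side does not depend on $M$.

*Proof.* By convexity it suffices to consider pure states. Pass to a subsequence attaining the limsup and fix a free ultrafilter on it. We work in the Hilbert space ultraproduct, which consists of bounded sequences of vectors modulo null sequences. Subspaces and eigenprojections below stand for sequences of such objects, and limits are taken along the ultrafilter.

*Step 1: from purities to projections.* Let $\mathsf P_S$ project onto the closed span of the product vectors across $\mathcal H_{U_S}\otimes\mathcal H_{U_S^\perp}$. Then $\mathsf P_S\xi=0$ exactly when the largest Schmidt coefficient of $\xi$ tends to zero, or equivalently when $\pi_S(\xi)\to0$. The quantity $\pi_S(\xi)^{1/4}$ is a Schatten $4$-norm and is at most $\|\xi\|$. The triangle inequality gives
$$\lim\sqrt{\pi_S(\xi)}\le\|\mathsf P_S\xi\|^2 .$$
It remains to bound $\|\sum_S\mathsf P_S\|$.

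*Step 2: stabilizer projections.* For isotropic $L$, let $\mathsf G_L$ project onto the closed span of the joint eigenvectors of $L$. Let $\Pi,\Pi'$ be eigenprojections of $L,L'$, and let $r$ be the rank of the pairing between $L$ and $L'$. Writing $\Pi'$ as an average of Weyl operators with phases gives $\|\Pi\Pi'\Pi\|\le p^{-r}$. It also shows that $\Pi'$ maps an eigenvector of $L$ to a sum of at most $p^r$ orthogonal eigenvectors of $L$.

If $r\to\infty$, it follows that $\mathsf G_L\mathsf G_{L'}=0$. If $r$ is bounded, the range of $\mathsf G_L$ is invariant under every $\Pi'$. In both cases $\mathsf G_L$ and $\mathsf G_{L'}$ commute. Consequently the projections
$$\mathsf F_A=\bigvee_{L\text{ Lagrangian of }A}\mathsf G_L$$
all commute.

*Step 3: two sets of the same type.* Let $S\ne S'$ have the same type. Put $Y=S\cap S'$, $A=U_S\cap U_Y^\perp$ and $A'=U_{S'}\cap U_Y^\perp$. We claim that
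$$\mathsf P_{S'}\mathsf P_S=\mathsf P_Y\mathsf F_{A'}\mathsf F_A, \tag{II.2}$$
and that the three factors on the right commute.

By Lemma II.2(a), the spaces $A$, $A'$ and $A\oplus A'$ are nondegenerate, as is the pairing between $A$ and $A'$. Hence $x\in A'$ decomposes as $Bx+B'x$, where $B$ is a bijection onto $A$ and $B'$ is a bijection onto the nondegenerate space $(A\oplus A')\cap A^\perp\subseteq U_S^\perp$.

Take a unit product vector $\varphi\otimes\psi$ across $U_S$, and let $\varphi_A$ be the marginal of $\varphi$ on $\mathcal H_A$. The Schmidt decomposition of $\varphi\in\mathcal H_{U_Y}\otimes\mathcal H_A$ gives, for $x\in A$,
$$q(x):=|U_Y|^{-1/2}\sum_{y\in U_Y}\chi_\varphi(y+x)=\operatorname{Tr}[\varphi_AW_x\varphi_AW_x^*].$$
The right side is the unitary symplectic Fourier transform of $\chi_\varphi|_A$, so $\sum_Aq^2=\sum_A\chi_\varphi^2$. Furthermore,
$$\pi_{S'}(\varphi\otimes\psi)=|A|^{-1/2}\sum_{x\in A'}q(Bx)\chi_\psi(B'x).$$
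Cauchy–Schwarz and (II.1) now yield
$$\pi_{S'}(\varphi\otimes\psi)^2\le|A|^{-1/2}\sum_{x\in A}\chi_\varphi(x)^2. \tag{II.3}$$

In the ultraproduct of the spaces $\mathcal H_{U_S}$, split $\varphi=\varphi_0+\varphi_1$ along the range and kernel of the corresponding projection $\mathsf F_A$. Then $\mathsf F_A(\varphi\otimes\psi)=\varphi_0\otimes\psi$. Lemma II.1 and (II.3) give $\mathsf P_{S'}(\varphi_1\otimes\psi)=0$. Therefore $\mathsf P_{S'}\mathsf P_S=\mathsf P_{S'}\mathsf F_A\mathsf P_S$. Exchanging $S$ and $S'$ and taking adjoints gives $\mathsf P_{S'}\mathsf P_S=\mathsf P_{S'}\mathsf F_{A'}\mathsf P_S$ as well.

An eigenprojection $\Pi$ of a Lagrangian of $A$ has rank one on the middle factor of $\mathcal H_{U_Y}\otimes\mathcal H_A\otimes\mathcal H_{U_S^\perp}$. It maps the product vectors across either cut onto the same set of fully product vectors. Thus $\Pi$ commutes with $\mathsf P_S$ and $\mathsf P_Y$, and $\Pi\mathsf P_S=\Pi\mathsf P_Y$. The same then holds for $\mathsf F_A$ in place of $\Pi$, and likewise for $\mathsf F_{A'}$ with $S'$ in place of $S$. Hence
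$$\mathsf P_{S'}\mathsf P_S=\mathsf P_{S'}\mathsf P_S\mathsf F_A=(\mathsf P_{S'}\mathsf F_{A'})(\mathsf P_S\mathsf F_A)=\mathsf P_Y\mathsf F_{A'}\mathsf F_A,$$
which proves the claim.

*Step 4: sunflowers.* By (II.2), the projections $\mathsf P_S$ of one type commute. The norm of their sum is therefore the largest size of a family with nonzero product.

Suppose that such a family contains a sunflower $S_1,\dots,S_k$. By (II.2), its product is at most $\mathsf F_{A_1}\cdots\mathsf F_{A_k}$, in the notation of Lemma II.2. Some product $\mathsf G_{L_1}\cdots\mathsf G_{L_k}$ of Lagrangians $L_j\subseteq A_j$ is then nonzero. By Step 2, all pairings between the $L_j$ have bounded rank, contradicting Lemma II.2(b). The family thus has no sunflower with $k$ sets, and Lemma A.2 bounds its size. ∎

## III. Local privacy of groups

**Definition III.1.** The *privacy function* of channels $\mathcal A_1,\dots,\mathcal A_n$ is $T\mapsto\epsilon(\mathcal A_T)$, with value $0$ on the empty set. A function $f:2^{[n]}\to[0,\infty]$ is *superadditive* if $f(\emptyset)=0$ and $f(R\cup T)\ge f(R)+f(T)$ for all disjoint $R,T$.

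Superadditive functions are monotone.

**Lemma III.2.** *Every privacy function is superadditive. It is additive if all channels have classical outputs.*

*Proof.* For the first statement, use product inputs and the additivity of $D_{\max}$. For a measurement channel, $e^{\epsilon(\mathcal A)}$ is the largest ratio $\lambda_{\max}/\lambda_{\min}$ among its nonzero effects. This ratio is multiplicative under tensor products. ∎

Approximations of maps are not automatically preserved by tensor products. They are preserved if they are chosen in a suitable order. Define the *length* $\ell(\Gamma)$ of a map as the least $m$ such that $\Gamma(X)=\sum_{j\le m}\operatorname{Tr}(A_jX)B_j$ with contractions $A_j,B_j$. It is always finite, and
$$\|\Lambda\otimes\Gamma\|\le\ell(\Gamma)\|\Lambda\|, \tag{III.1}$$
because $X\mapsto\operatorname{Tr}_2[(I\otimes A_j)X]$ does not increase the trace norm.

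**Lemma III.3.** *For $j=1,\dots,J$ and $u$ in a finite set, let $\Lambda^{(\nu)}_{j,u}$ and $\Gamma^{(\nu)}_{j,u}$ be sequences of maps with $\|\Lambda^{(\nu)}_{j,u}-\Gamma^{(\nu)}_{j,u}\|\to0$. Suppose that the lengths of the $\Gamma^{(\nu)}_{j,u}$ are uniformly bounded. Then $\nu_1,\dots,\nu_J$ can be chosen to make*
$$\Big\|\bigotimes_j\Lambda^{(\nu_j)}_{j,u_j}-\bigotimes_j\Gamma^{(\nu_j)}_{j,u_j}\Big\|$$
*arbitrarily small for all $u_1,\dots,u_J$ simultaneously.*

*Proof.* The difference is the sum over $j$ of
$$\Lambda_1\otimes\dots\otimes\Lambda_{j-1}\otimes(\Lambda_j-\Gamma_j)\otimes\Gamma_{j+1}\otimes\dots\otimes\Gamma_J .$$
Once $\nu_1,\dots,\nu_{j-1}$ are fixed, (III.1) makes this term as small as desired for large $\nu_j$, regardless of the later choices. ∎

## IV. Mechanisms that leak only when all clients report

### A. Total loss of privacy

**Theorem IV.1.** *For all $n\ge2$, $K\ge2$ and $\kappa>0$ there are channels $\mathcal C_1,\dots,\mathcal C_n$ with the following properties.*

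*(i) For every $T\subsetneq[n]$, we have $\|\hat{\mathcal C}_T-\mathcal E\|\le\kappa$.*

*(ii) There are $K$ pure inputs, differing only by unitaries on the system of client $1$, and a POVM on the output of $\mathcal C_{[n]}$ that identifies each input with probability at least $1-\kappa$.*

Each client will apply a one-time pad and publish the ciphertext together with a quantum hint about each block of its key. The leak through a set of hints is governed by the purity of the corresponding subsystem. Theorem II.3 limits these purities for proper groups, whereas the full ring can make exponentially many of them equal to one.

*Proof. Step 1: the channels.* Let $\theta>0$ be small and put $M=\lceil\theta^{-2n-1}\rceil$. Take the systems of Section II with $\nu$ large, and set $D=\lfloor\theta^2d\rfloor$.

A key for block $b$ is one of the $d^2$ characters $t_b$ of $U_b$. A collection $t$ of keys defines the automorphism $\alpha_t(W_x)=t(x)W_x$. This is conjugation by a Weyl operator on each of the clients involved.

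Order the blocks. For each in turn, apply Lemma A.3 to obtain projections $\Pi_{b,t_b}$ of normalized trace $1/D$ on a new hint space. Take $r$ to be $d^{2nM}\dim\mathcal H_U$ times the product of the dimensions of the earlier hint spaces, and take $\zeta=\theta^{2n}/(4D^{n-1})$. Put $h_{b,t_b}=D\Pi_{b,t_b}-I$. With independent uniform keys, define
$$\mathcal C_i(\rho)=\mathbb E_t\Big[\alpha_t(\rho)\otimes\bigotimes_{b\in\{i\}\times[M]}\frac{\Pi_{b,t_b}}{\operatorname{Tr}\Pi_{b,t_b}}\Big].$$

Let $c_x=\operatorname{Tr}\rho W_x^*$ and $\hat\rho_S=\sum_{x\in U_S}c_xW_x$. Expanding each factor $I+h_{b,t_b}$ and averaging over the unused keys gives
$$\hat{\mathcal C}_T(\rho)=\sum_{S\subseteq T\times[M]}\Delta_S,\qquad \Delta_S=\mathbb E_t\Big[\alpha_t(\hat\rho_S)\otimes\bigotimes_{b\in S}h_{b,t_b}\Big],$$
where $\Delta_\emptyset=I$ and identity factors are omitted.

*Step 2: one term.* We show that, for every $S$,
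$$\|\Delta_S\|\le(6\theta)^{|S|}\sqrt{\pi_S(\rho)}. \tag{IV.1}$$
Apply (A.1) to the hints in $S$, starting with the last. Each application turns a key into a row index, a column index or a diagonal index. Our choice of $r$ permits the next application. We obtain
$$\|\Delta_S\|\le\frac{2^{|S|}}{d^{2|S|}}\sum_{S=S_1\sqcup S_2\sqcup S_3}D^{(s_1+s_2)/2+s_3}\max_{t_3}\Big\|\big[\alpha_{t_1t_2t_3}(\hat\rho_S)\big]_{t_1,t_2}\Big\|,$$
where $s_j=|S_j|$ and $t_j$ is a character of $U_{S_j}$.

The entries of this block matrix are $\sum_{x_1,x_2}t_1(x_1)t_2(x_2)N_{x_1,x_2}$, with
$$N_{x_1,x_2}=\sum_{x_3}t_3(x_3)\,c_{x_1+x_2+x_3}W_{x_1+x_2+x_3},\qquad x_j\in U_{S_j}.$$
The two character tables have norms $d^{s_1}$ and $d^{s_2}$. The operator $W_{x_1+x_2}^*N_{x_1,x_2}$ acts on $\mathcal H_{U_{S_3}}$. Its Hilbert–Schmidt norm on that factor gives
$$\|N_{x_1,x_2}\|^2\le d^{s_3}\sum_{x_3}|c_{x_1+x_2+x_3}|^2 .$$
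Since $\sum_{x\in U_S}|c_x|^2=d^{|S|}\pi_S(\rho)$, the block matrix has norm at most $d^{s_1+s_2+s_3/2+|S|/2}\sqrt{\pi_S(\rho)}$.

After inserting $D\le\theta^2d$, all powers of $d$ cancel. The sum is at most $(4\theta+2\theta^2)^{|S|}\sqrt{\pi_S(\rho)}$, which proves (IV.1).

*Step 3: proper groups.* If $T\neq[n]$, every $S\subseteq T\times[M]$ has proper type. There are at most $n^w$ types with $w$ blocks. For large $\nu$, Theorem II.3 and (IV.1) give, uniformly in $\rho$,
$$\|\hat{\mathcal C}_T(\rho)-I\|\le2\sum_{w=1}^{nM}\big(6\theta nC_n\log(2nM)\big)^w=O_n\big(\theta\log(1/\theta)\big).$$
This proves (i) for small $\theta$.

*Step 4: the full ring.* Use complex conjugate Weyl representations at the two ends of each edge. Let $\Psi$ consist of a maximally entangled state on every edge. The density of one such state is $\sum_{x\in V}W_x\otimes\overline{W_x}$.

The pads turn it into the Bell state labelled by the product of the key characters at its two ends. These Bell states form an orthonormal basis indexed by the characters of $V=\bigoplus_aV_a$. In this basis the output factorizes:
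$$\xi:=\hat{\mathcal C}_{[n]}(\Psi)=\bigotimes_{a=1}^M\xi_a,\qquad \xi_a=\bigoplus_g\mathbb E\Big[\bigotimes_{b\in[n]\times\{a\}}(I+h_{b,t_b})\,\Big|\,g\Big].$$
Here $g$ lists the $a$-th components of the $n$ Bell labels. It is uniform over $d^n$ values, and each value arises from $d^n$ key tuples.

Up to identity factors, $\xi_a=\sum_{S\subseteq[n]\times\{a\}}\Delta_S$. By (IV.1), $\|\xi_a\|\le(1+6\theta)^n\le2$ for small $\theta$. The terms $\Delta_S$ are orthogonal with respect to $\tau$, since the $h_{b,t_b}$ are traceless. Keeping only $S=[n]\times\{a\}$ gives
$$\tau\big((\xi_a-I)^2\big)\ge\mathbb E\prod_{b\in S}\tau(h_{b,t_b}h_{b,t'_b})\ge\frac{(D-1)^n}{d^n}-\zeta D^{n-1}\ge\frac{\theta^{2n}}2$$
for large $\nu$. In this expectation $t$ and $t'$ are independent given $g$, so they coincide with probability $d^{-n}$.

Since $\tau(\xi_a)=1$ and $0\le\xi_a\le2I$,
$$\tau(\sqrt{\xi_a})=1-\tfrac12\tau\big((\sqrt{\xi_a}-I)^2\big)\le1-\theta^{2n}/24 .$$
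Therefore $\lambda:=\tau(\sqrt\xi)\le e^{-1/(24\theta)}$. The spectral projection $Q$ of $\xi$ for $(1,\infty)$ satisfies
$$\tau(Q)\le\lambda,\qquad\tau\big(\xi(I-Q)\big)\le\lambda .$$

*Step 5: many messages.* Choose independent uniform keys $u_1,\dots,u_K$ for the whole system of client $1$. Put $\Psi_j=\alpha_{u_j}(\Psi)$ and $Q_j=\alpha_{u_j}(Q)$. The channel commutes with these pads, so $Q_j$ accepts the output of $\Psi_j$ with probability at least $1-\lambda$.

The average of $\Psi_j$ over $u_j$ is a product between client $1$ and the other clients. By Step 3, applied to each of these two groups, its output density is at most $4I$. For $j'\ne j$, the test $Q_{j'}$ thus accepts the output of $\Psi_j$ with expected probability at most $4\lambda$.

By Lemma A.4, some choice of keys admits a POVM whose $K$ error probabilities sum to at most $2K\lambda+16K^2\lambda$. This tends to zero with $\theta$, proving (ii). ∎

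### B. A prescribed loss of privacy

For finite values of the privacy function we need an accurate description of the full group's channel.

**Proposition IV.2.** *Let $n\ge1$, $0\le s\le9^{-n}$ and $\kappa>0$. There are channels $\mathcal B_1,\dots,\mathcal B_n$ and a Hermitian contraction $Q$, having both $1$ and $-1$ as eigenvalues, such that*
$$\|\hat{\mathcal B}_T-\mathcal E\|\le\kappa\quad(T\subsetneq[n]),\qquad\|\hat{\mathcal B}_{[n]}-\Gamma_s\|\le\kappa,$$
*where $\Gamma_s(X)=\operatorname{Tr}(X)I+s\operatorname{Tr}(QX)Q$.*

*Proof.* Let $\mathcal Z(X)=\operatorname{Tr}(\sigma_zX)\sigma_z$ on a qubit. For $n=1$ take $\hat{\mathcal B}_1=\mathcal E+s\mathcal Z$. Now assume $n\ge2$.

Let $G$ be a GUE matrix on $\mathbb C^N\otimes\mathbb C^N$ whose entries have second moment $N^{-2}$. Define
$$\Lambda_G(X)=\operatorname{Tr}_1[G(X^{\mathsf T}\otimes I)].$$
Then $\mathbb E[\Lambda_G\otimes\Lambda_{\bar G}]$ is the map $\Theta(X)=\operatorname{Tr}(\Phi X)\Phi$, where $\Phi$ is the maximally entangled state. We claim that
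$$\mathbb E\|\Lambda_G\|+\mathbb E\|\Lambda_G\otimes\Lambda_{\bar G}-\Theta\|=O(N^{-1/2}). \tag{IV.2}$$

Consider a centered Gaussian form in four vectors of $\mathbb C^m$, linear or antilinear in each, whose values on unit vectors have second moment at most $\sigma^2$. A union bound over $1/8$-nets shows that its expected norm is $O(\sigma\sqrt m)$. Since $\|\Lambda_G\|$ is the largest matrix element of $G$ between unit product vectors, this bounds the first term.

Let $G'$ be an independent copy of $G$. The norm $\|\Lambda_G\otimes\Lambda_{\bar G'}\|$ is the supremum of $|\operatorname{Tr}(X^*GYG')|$, where $X$ and $Y$ are each tensor products of two matrices of Hilbert–Schmidt norm one. Given $G$, the second moment of this trace is
$$N^{-2}\operatorname{Tr}(GXX^*GYY^*)\le N^{-2}\|\Lambda_G\|^2,$$
because $XX^*$ and $YY^*$ are product states. The same net bound, now with $m=N^2$, gives $\mathbb E\|\Lambda_G\otimes\Lambda_{\bar G'}\|=O(N^{-1/2})$.

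The matrices $G_\pm=(G\pm G')/\sqrt2$ are also independent copies of $G$, and
$$G\otimes\bar G-G'\otimes\bar G'=G_+\otimes\bar G_-+G_-\otimes\bar G_+ .$$
Jensen's inequality completes the proof of (IV.2).

As $\|G\|\le3$ with probability tending to one, we can fix a sequence of such matrices along which both norms in (IV.2) tend to zero. Give edge $i$ of the ring a member $G_i$ of this sequence, and set
$$\hat{\mathcal B}_i=\mathcal E+s^{1/n}\,\Lambda_{\bar G_{i-1}}\otimes\Lambda_{G_i}\otimes\mathcal Z .$$
Its Choi matrix is positive because $9s^{1/n}\le1$. The normalized map $\mathcal B_i$ preserves the trace because $\operatorname{Tr}\sigma_z=0$.

Expand $\hat{\mathcal B}_T$ according to the set $R\subseteq T$ of clients contributing the second summand. By Lemma III.3, we may choose the $G_i$ so that the following replacements cause arbitrarily small error. An edge with exactly one end in $R$ is replaced by zero, and an edge with both ends in $R$ is replaced by $\Theta$. As the ring is connected, only $R=\emptyset$ and $R=[n]$ remain. The claim follows, with $Q$ the tensor product of the edge states $\Phi$ and $\sigma_z^{\otimes n}$. ∎

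## V. The possible privacy functions

### A. The characterization

**Theorem V.1.** *A function $f:2^{[n]}\to[0,\infty]$ is a pointwise limit of privacy functions if and only if it is superadditive.*

*More precisely, for every superadditive $f$, every $K\ge2$ and every $\kappa>0$, there are channels $\mathcal A_1,\dots,\mathcal A_n$ with the following properties.*

*(i) If $f(T)<\infty$, then $|\epsilon(\mathcal A_T)-f(T)|\le\kappa$.*

*(ii) If $f(T)=\infty$, then there are $K$ inputs and a POVM on the output of $\mathcal A_T$ that identifies each input with probability at least $1-\kappa$.*

*Proof.* Necessity follows from Lemma III.2. Property (ii) implies $\epsilon(\mathcal A_T)\ge\log\frac{1-\kappa}{\kappa}$ for $\kappa<1$, so it remains to construct channels satisfying (i) and (ii).

Fix a large integer $q$. For each nonempty group $R$, give its members the following mechanisms on separate registers.

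- If $f(R)=\infty$, use Theorem IV.1 for the group $R$. For a singleton, use the identity channel on $\mathbb C^K$.
- If $f(R)<\infty$, use $q$ instances of Proposition IV.2 for the group $R$, each with $s_R=f(R)/(2q)$.

A client always applies its mechanisms of the first kind. It also measures and discards an additional input register, whose value selects at most one group $R$ containing that client with $f(R)<\infty$. It applies its $q$ mechanisms for this group, and outputs maximally mixed states in place of its other mechanisms of the second kind. This defines $\mathcal A_i$. Property (ii) follows from the mechanism attached to $R=T$.

Suppose that $f(T)<\infty$. By monotonicity, $T$ contains no group with an infinite value. Every output of $\mathcal A_T$ is a mixture of outputs for fixed selections, so fix the selections. Let $\mathcal P$ be the family of groups $R\subseteq T$ selected by all their members. These groups are disjoint, hence
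$$\sum_{R\in\mathcal P}f(R)\le f(T). \tag{V.1}$$

The maps $\mathcal E$ and $\Gamma_s$ have length at most $2$. By Lemma III.3, we can choose the accuracies of the constituent mechanisms so that the following holds for all such $T$ and all selections. The resulting map is within an arbitrarily small $\kappa'$ of a tensor product consisting of $q$ maps $\Gamma_{s_R}$ for each $R\in\mathcal P$, and of $\mathcal E$ on all other registers.

In the completely positive order, $(1-s)\mathcal E\le\Gamma_s\le(1+s)\mathcal E$. The spectrum of every output density therefore lies between
$$\prod_{R\in\mathcal P}(1-s_R)^q-\kappa'\qquad\text{and}\qquad\prod_{R\in\mathcal P}(1+s_R)^q+\kappa' .$$
Now $(1\pm s_R)^q\to e^{\pm f(R)/2}$ as $q\to\infty$. By (V.1), taking $q$ large and then $\kappa'$ small places all these spectra in
$$\big[e^{-(f(T)+\kappa)/2},\,e^{(f(T)+\kappa)/2}\big].$$
Thus $\epsilon(\mathcal A_T)\le f(T)+\kappa$.

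For the reverse inequality, let all members of a nonempty $T$ select $T$. Feed the $q$ instances either $+1$ eigenvectors or $-1$ eigenvectors of their operators $Q$, and test the outputs on $+1$ eigenvectors. The two densities take values within $\kappa'$ of $(1+s_T)^q$ and $(1-s_T)^q$. The ratio of the latter numbers is at least $e^{f(T)}$. For small $\kappa'$, this gives $\epsilon(\mathcal A_T)\ge f(T)-\kappa$. ∎

### B. Access structures

The extreme case has the pattern of a secret sharing scheme. Here the privacy guarantee holds for every input, including inputs prepared by an adversary.

**Corollary V.2.** *Let $\mathcal F$ be an upward closed family of nonempty subsets of $[n]$. For all $K\ge2$ and $\kappa>0$, there are channels such that $\mathcal A_T$ is $\kappa$-LDP for $T\notin\mathcal F$, and transmits $K$ messages with error at most $\kappa$ for $T\in\mathcal F$.*

*Proof.* The function equal to $\infty$ on $\mathcal F$ and to $0$ elsewhere is superadditive. ∎

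For example, all groups of at most $m$ clients can be $\kappa$-LDP while every larger group reveals the message.

The loss also shows in the other quantities studied in [1]. For $T\in\mathcal F$, the privacy region contains a point with both error probabilities at most $\kappa$. The hockey-stick contraction coefficient therefore satisfies
$$\eta_\gamma(\mathcal A_T)\ge1-(1+\gamma)\kappa .$$
Hence privacy of all proper subgroups implies no dimension-independent $(\epsilon,\delta)$ guarantee with $\epsilon<\infty$ and $\delta<1$.

The same channels separate Holevo information. It is at most $\kappa$ for $T\notin\mathcal F$, since $D\le D_{\max}$. By Fano's inequality, it is at least $(1-\kappa)\log K-\log2$ for $T\in\mathcal F$.

## VI. Conclusions

We determined the closure of the set of privacy functions of $n$ quantum mechanisms. Of the classical addition rule, only the lower bound coming from product inputs survives. Privacy can also fail completely at any prescribed collection of minimal groups.

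Two questions remain open. First, Theorem II.3 is proved by compactness, so we give no explicit dimensions. Quantitative bounds would show how far the composition regime of [6] can be extended. Second, our clients use different mechanisms. We have not characterized the sequences $\epsilon(\mathcal A^{\otimes n})$ arising from a single channel.

## Appendix: Results used

The first result combines the Balog–Szemerédi–Gowers theorem with Ruzsa's theorem for groups of bounded exponent; see [17].

**Lemma A.1.** *For every prime $p$ and $\delta>0$ there is $c>0$ with the following property. If a nonempty set $X\subseteq\mathbb F_p^m$ has at least $\delta|X|^3$ solutions of $x_1-x_2=x_3-x_4$, then some subspace $H$ satisfies $|H|\le|X|/c$ and $|H\cap X|\ge c|X|$.*

We use the improved sunflower lemma of Alweiss, Lovett, Wu and Zhang [18], in the form given in [19].

**Lemma A.2.** *There is an absolute constant $C$ such that every family of more than $(Ck\log2w)^w$ sets of size $w$ contains a sunflower with $k$ sets.*

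**Lemma A.3.** *For all integers $m,r\ge1$, $D\ge2$ and every $\zeta>0$, there are finite-dimensional projections $\Pi_1,\dots,\Pi_m$ with $\tau(\Pi_t)=1/D$ and the following properties. The operators $h_t=D\Pi_t-I$ satisfy $|\tau(h_th_{t'})|\le\zeta$ for $t\ne t'$. For all matrices $a_t$ with at most $r$ rows and columns,*
$$\Big\|\sum_ta_t\otimes h_t\Big\|\le2\Big(D\max_t\|a_t\|+\sqrt D\,\Big\|\sum_ta_t^*a_t\Big\|^{1/2}+\sqrt D\,\Big\|\sum_ta_ta_t^*\Big\|^{1/2}\Big). \tag{A.1}$$

*Proof.* For freely independent projections, $\tau(h_th_{t'})=0$ when $t\ne t'$. Since $\|h_t\|\le D$ and $\tau(h_t^2)\le D$, inequality (A.1) without the factor $2$ is then the operator-valued form of Voiculescu's inequality [20], [21].

Independent Haar-random projections of normalized trace $1/D$ converge strongly to free ones, also with matrix coefficients [22]. The convergence of norms is uniform on the unit sphere of the finite-dimensional coefficient space, by compactness and equicontinuity. A sufficiently large random instance therefore works. ∎

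**Lemma A.4** (Hayashi–Nagaoka [23])**.** *For operators $0\le Q_j\le I$, there is a POVM $(M_j)_j$ with $I-M_j\le2(I-Q_j)+4\sum_{j'\ne j}Q_{j'}$ for every $j$.*
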